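# Derivative-free conjugate gradient methods for nonlinear systems with a bounded level set and a nonsingular or semidefinite Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free conjugate gradient methods of Cheng, Xiao and Hu for $g(x)=0$ can stall at points where $g^TJg=0$, with $J$ the Jacobian. We let the free parameter of their family be unbounded, and keep the direction formula, the line search and the storage. For a continuously differentiable $g$ with a bounded level set, an explicit choice of this parameter ensures that either the residual tends to zero or every limit point satisfies $g^TJ^jg=0$ for all $j\ge1$. Under the same assumptions, one restarted version drives the residual to zero whenever $J$ is nonsingular or $\pm g$ is monotone. In the nonsingular case it needs $O(\log(1/\varepsilon))$ evaluations. For Lipschitz Jacobians in an invariant class of uniformly well-conditioned matrices, this bound is independent of the dimension whenever any derivative-free method, even a randomized one, has a dimension-independent bound for the linear systems of the class.

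*MSC:* 65H10, 90C56

*Keywords:* Conjugate gradient method; Nonmonotone line search; Global convergence; Evaluation complexity

## 1. Introduction

This paper concerns the system

$$g(x)=0,\qquad x\in R^n, \tag{1.1}$$

where $g:R^n\to R^n$ is continuously differentiable with Jacobian $J$. We suppose that only values of $g$ can be computed and that only a few vectors can be stored.

Newton–Krylov methods [2] do not form $J$, but their GMRES inner iteration stores a growing basis, and it can stagnate when restarted [7]. The spectral residual method DF-SANE of La Cruz, Martínez and Raydan [13] has fixed storage, and so does the conjugate gradient family DF-SDCG of Cheng, Xiao and Hu [5]. For a bounded level set, Theorem 3.1 of [5] states that either $\liminf\|g(x_k)\|=0$ or the limit points of a certain subsequence satisfy

$$g(x^*)^TJ(x^*)g(x^*)=0. \tag{1.2}$$

Convergence follows when $J$ is definite. However, (1.2) holds everywhere for a nonsingular skew-symmetric linear system. It also holds at $0$ for the strictly monotone function $1+x^3$.

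For residual methods such as that of [4], Grapiglia and Chorobura [8] proved that $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluations give approximate stationarity when $J$ is Lipschitz. They obtained $O(|\log\varepsilon|)$ for strongly monotone $g$. To escape from (1.2), Grippo and Sciandrone [10] add coordinate searches, and Birgin and Martínez [1] add random directions. This leads to points with $J^Tg=0$, which are solutions if $J$ is nonsingular but need not be solutions if $g$ is merely monotone. Monotone systems have their own methods, most of which use a hyperplane projection [3,11,16]; see [12] for a residual method.

We show that the family of [5] handles both classes with neither auxiliary directions nor projections, once its parameter $\lambda_k$ may be unbounded. For a bounded level set we prove the following.

- For any prescribed $m$, (1.2) can be replaced by
$$g(x^*)^TJ(x^*)^jg(x^*)=0,\qquad j=1,\dots,m, \tag{1.3}$$
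at every limit point of the whole sequence (Theorem 3.1). The case $m=1$ contains the alternative of [5]. The case $m=n$ gives convergence when $J$ is nonsingular on the level set.
- With a suitable schedule, the residual tends to zero provided only that $J$ is semidefinite, with one fixed sign, near its singular points (Theorem 3.2). This covers nonsingular and monotone systems at once.
- A restarted version attains the first bound of [8] for (1.3), for every fixed $m$, when $J$ is Lipschitz. It attains the second bound for every nonsingular $J$ (Theorem 3.3).
- For Lipschitz Jacobians in invariant classes of uniformly well-conditioned matrices, this version has a dimension-independent bound whenever any derivative-free method has one (Theorem 4.1).

Condition (1.3) is the known stagnation condition of GMRES($m$) [7]. Building a new Krylov direction from the previous direction goes back to ORTHODIR [17]. Our observation is that the formula of [5] already contains this direction, with a coefficient that vanishes as the steps shrink. At a general singular point, (1.3) is weaker than $J^Tg=0$. Example 4.3 shows that no method moving in the span of its residuals can guarantee the latter. All results assume exact arithmetic, and we make no claim about practical speed.

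Section 2 describes the methods, Section 3 analyses them, and Section 4 gives lower bounds and examples.

Norms are Euclidean. We write $f=\|g\|^2$, $g_k=g(x_k)$, $J_k=J(x_k)$, $f_k=f(x_k)$, $r_k=\|g_k\|$, $u_k=g_k/r_k$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A matrix $A$, not necessarily symmetric, is positive semidefinite if $v^TAv\ge0$ for all $v$.

## 2. Algorithm

Let $\bar d_{k-1}=\pm d_{k-1}$ be the direction in which the previous step was taken. The directions of [5] are $d_0=-g_0$ and

$$d_k=-(1+\lambda_k\theta_k)g_k+\beta_k\bar d_{k-1}-(1-\lambda_k)\eta_ky_{k-1}, \tag{2.1}$$

where

$$\beta_k=\frac{g_k^Ty_{k-1}}{r_{k-1}^2},\qquad \theta_k=\beta_k\frac{g_k^T\bar d_{k-1}}{r_k^2},\qquad \eta_k=\frac{g_k^T\bar d_{k-1}}{r_{k-1}^2}.$$

Put $P_k=I-u_ku_k^T$. Then $\beta_kP_k\bar d_{k-1}=\beta_k\bar d_{k-1}-\theta_kg_k$ and $\eta_kP_ky_{k-1}=\eta_ky_{k-1}-\theta_kg_k$. Hence, with $v_0=0$,

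$$d_k=-g_k+v_k,\qquad v_k=\beta_kP_k\bar d_{k-1}+(\lambda_k-1)\eta_kP_ky_{k-1}. \tag{2.2}$$

In particular, $g_k^Td_k=-r_k^2$ and $\|d_k\|\ge r_k$.

Fix $\Lambda\ge0$. We use two kinds of iteration:

$$\text{ordinary: }\ |\lambda_k-1|\le\Lambda,\qquad\qquad \text{amplified: }\ \lambda_k=1+\frac{\|g_k\|}{\|y_{k-1}\|}. \tag{2.3}$$

Iteration $0$ is ordinary. If $y_{k-1}=0$, we take $d_k=-g_k$, which is what (2.1) gives for every $\lambda_k$.

**Algorithm 2.1.**

*Step 1.* Choose $x_0$ with $g_0\ne0$, an integer $M\ge1$, constants $0<\rho_{\min}<\rho_{\max}<1$, $0<\sigma_{\min}<\sigma_{\max}$, $\gamma_1,\gamma_2>0$, and numbers $\epsilon_k>0$ with $\sum_k\epsilon_k\le\bar\epsilon<\infty$. Set $k=0$.

*Step 2.* Choose $\sigma_k$ with $\sigma_{\min}\le|\sigma_k|\le\sigma_{\max}$. Set $\alpha_+=\alpha_-=1$ and $F_k=\max_{0\le j\le\min\{k,M-1\}}f_{k-j}$.

*Step 3.* Test the inequality
$$f(x_k+\tau d_k)\le F_k-\gamma_1\tau^2r_k^2-\gamma_2\tau^2\|d_k\|^2+\epsilon_k, \tag{2.4}$$
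first for the *forward* trial $\tau=\alpha_+\sigma_k$ and then for the *backward* trial $\tau=-\alpha_-\sigma_k$. If both fail, multiply each of $\alpha_+,\alpha_-$ by a factor in $[\rho_{\min},\rho_{\max}]$ and repeat.

*Step 4.* For the first accepted $\tau$, set $\alpha_k=|\tau|$, $\bar d_k=\operatorname{sgn}(\tau)d_k$ and $x_{k+1}=x_k+\alpha_k\bar d_k$. Stop if $g_{k+1}=0$.

*Step 5.* Increase $k$ by one, declare iteration $k$ ordinary or amplified, compute $d_k$ from (2.1) and (2.3), and go to Step 2.

**Remark.** (1) Step 3 terminates because $\epsilon_k>0$. (2) If all iterations are ordinary, this is the algorithm of [5]. (3) An amplified iteration needs no extra vector and no evaluation outside Step 3.

Let $K_m$ be the set of $k$ such that iteration $k$ is ordinary and iterations $k+1,\dots,k+m-1$ are amplified. For example, if exactly the multiples of $m$ are ordinary, then $K_m$ is infinite with bounded gaps.

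Singular Jacobians require one more device. A *drift block* is a finite set of consecutive ordinary iterations in which $\lambda_k=1$, $\sigma_k$ has constant sign, and Step 3 multiplies $\alpha_+$ by $\rho_{\min}$ and $\alpha_-$ by $\rho_{\max}$. Its *weight* is the sum of $\sqrt{\epsilon_k}$ over the block.

**Condition D.** For each sign there is a sequence of disjoint drift blocks of that sign whose weights tend to infinity, each followed immediately by an index of $K_n$.

Condition D can be arranged whenever $\sum\sqrt{\epsilon_k}=\infty$, which includes the tolerances $\|g_0\|/(k+1)^2$ used in [5]. The next algorithm fixes one schedule for all problems.

**Algorithm 2.2.** Fix $\sigma\in[\sigma_{\min},\sigma_{\max}]$. A *run* applies Algorithm 2.1 from a point with residual norm $R$, using $M=1$, $\Lambda=0$, $\epsilon_k=R^2(k+1)^{-3/2}$ and the following schedule.

- Cycle $c=1,2,\dots$ consists of one ordinary iteration followed by $\nu(c)$ amplified ones, where $2^{\nu(c)}$ is the largest power of two dividing $c$. In a cycle, $\sigma_k=\sigma$ and both reduction factors equal $\rho_{\max}$.
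- Just before cycle $2^i$, $i\ge1$, insert a drift block of $2^i$ iterations with $\sigma_k=(-1)^i\sigma$.

As soon as an iterate has residual norm at most $R/2$, start a new run from it.

The first $c$ cycles and the blocks among them occupy at most $4c$ iterations. The $i$th block therefore has weight at least $2^i(2^{i+2})^{-3/4}R$, so an infinite run satisfies Condition D. For Algorithm 2.2 we take $\bar\epsilon=3\|g_0\|^2$.

## 3. Convergence analysis

We assume that no iterate solves (1.1) exactly.

**Assumption 3.1.** The set $\Omega=\{x:\|g(x)\|\le\bar r\}$ is bounded, where $\bar r=(\|g_0\|^2+\bar\epsilon)^{1/2}$.

Let $\Gamma$ be a compact convex set containing all points within distance $1$ of $\Omega$. Since $J$ is continuous, there are $L>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$\|J(x)\|\le L,\qquad \|J(x)-J(z)\|\le\omega(\|x-z\|),\qquad x,z\in\Gamma. \tag{3.1}$$

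We use the relative quantities

$$e_k=\frac{\|s_k\|}{r_k},\qquad D_k=\frac{\|d_k\|}{r_k},\qquad t_k=\frac{\|v_k\|}{r_k},\qquad \zeta_k=\frac{\|y_{k-1}\|}{r_{k-1}},$$

and, where $g(x)\neq0$,

$$\delta_m(x)=\max_{1\le j\le m}\frac{|g(x)^TJ(x)^jg(x)|}{\|g(x)\|^2}.$$

Lemmas 3.1–3.4 concern Algorithm 2.1 under Assumption 3.1. The first follows the argument of Grippo, Lampariello and Lucidi [9].

**Lemma 3.1.** *The iterates lie in $\Omega$, $r_k$ converges to some $r_\infty\ge0$, and $s_k\to0$.*

**Proof.** By (2.4),

$$f_{k+1}\le F_k-\gamma_2\|s_k\|^2+\epsilon_k. \tag{3.2}$$

Thus $F_{k+1}\le F_k+\epsilon_k$. So $x_k\in\Omega$, and $F_k$ has a limit $F_\infty$.

If $f_{k+1}\to F_\infty$ along some sequence of indices tending to infinity, then (3.2) gives $s_k\to0$ along it. Uniform continuity of $f$ on $\Omega$ then gives $f_k\to F_\infty$ along it.

Let $l(k)$ be an index at which $F_k$ is attained. By induction, $f_{l(k)-j}\to F_\infty$ for each fixed $j\ge0$. Every $k$ equals $l(k+M)-j$ for some $1\le j\le M$. Hence $f_k\to F_\infty$, and (3.2) gives $s_k\to0$. □

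**Lemma 3.2.** *For $k\ge1$ put $a_k=\zeta_kD_{k-1}$. Then $\zeta_k\le Le_{k-1}$ and*

$$\|\beta_kP_k\bar d_{k-1}\|\le a_kr_k,\qquad \big||\eta_k|-1\big|\le a_k. \tag{3.3}$$

*Moreover,*

$$t_k\le(1+\Lambda)a_k\ \text{ if $k$ is ordinary},\qquad t_k\le\zeta_k(\zeta_k+t_{k-1})\ \text{ if }\lambda_k=1. \tag{3.4}$$

*If $e_k\to0$, then $\{D_k\}$ is bounded. If $\sum_{i<k}e_i^2\le E$, then $D_k$ is bounded in terms of $E,L,\Lambda$ alone.*

**Proof.** The bound on $\zeta_k$ follows from (3.1). The Cauchy–Schwarz inequality gives the first bound in (3.3), and also $\|\eta_ky_{k-1}\|\le a_kr_k$. The second bound in (3.3) follows from

$$g_k^T\bar d_{k-1}=\pm r_{k-1}^2+y_{k-1}^T\bar d_{k-1}.$$

Now (2.2) gives the first part of (3.4). The second part follows from $P_kd_{k-1}=P_k(y_{k-1}+v_{k-1})$.

For an amplified iteration, (2.2) and (3.3) give $t_k\le1+2a_k$. So in all cases

$$D_k\le2+ce_{k-1}D_{k-1},\qquad c=(2+\Lambda)L.$$

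This proves boundedness when $e_k\to0$. Unrolling the recursion from $D_0=1$ and using the arithmetic–geometric mean inequality gives

$$D_k\le2+2\sum_{j=1}^k\prod_{i=k-j}^{k-1}(ce_i)\le2+2\sum_{j\ge1}(c^2E/j)^{j/2}<\infty.\qquad\square$$

Let $i_k$ be the number of reductions made in Step 3. If $i_k\ge1$, let $h_kr_k$ be the larger distance from $x_k$ of the two trial points in the last pass that rejected both. If $i_k=0$, put $h_k=\infty$. Then

$$\sigma_{\min}\rho_{\min}^{i_k}\le e_k\le h_k,\qquad h_k\le\sigma_{\max}\rho_{\max}^{i_k-1}D_k\ \text{ if }i_k\ge1. \tag{3.5}$$

**Lemma 3.3.** *If $h_k\bar r\le1$, then*

$$\frac{|u_k^TJ_kd_k|}{\|d_k\|}\le\omega(\bar rh_k)+\tfrac12(L^2+\gamma_1+\gamma_2)h_k.$$

**Proof.** Put $\hat d=d_k/\|d_k\|$. For each sign, some point $z=x_k\pm\ell\hat d\in\Gamma$ with $0<\ell\le h_kr_k$ was rejected. Since $r_k\le\|d_k\|$, (2.4) and (3.1) give

$$-(\gamma_1+\gamma_2)\ell^2<f(z)-f_k\le\pm2\ell g_k^TJ_k\hat d+2r_k\ell\,\omega(\ell)+L^2\ell^2 .$$

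Divide by $2\ell r_k$. □

The next lemma shows that consecutive amplified iterations explore a Krylov space, although no basis is stored.

**Lemma 3.4.** *Let $k\in K_m$, $k\ge1$ and $0<h\le1/\bar r$. Suppose that $e_{k-1},h_k,\dots,h_{k+m-1}\le h$ and $D_{k-1},\dots,D_{k+m-1}\le D$. Then*

$$\delta_m(x_k)\le C\big(h+\omega(m\bar rh)\big),$$

*where $C$ depends only on $m,D,L,\Lambda,\gamma_1,\gamma_2$.*

**Proof.** Put $\psi=h+\omega(m\bar rh)$, $u=u_k$, $J=J_k$, and $w_j=d_{k+j}/r_{k+j}$ for $0\le j<m$. Thus $\|w_j\|\le D$.

The polygon through $x_k,\dots,x_{k+m-1}$ stays within $m\bar rh$ of $x_k$, so the Jacobian on it is $J+O(\psi)$. Also $\|u_{i+1}-u_i\|\le2\zeta_{i+1}\le2Lh$ along it, so $u_{k+j}=u+O(h)$. Lemma 3.3 and (3.4) therefore give

$$u^TJw_j=O(\psi)\quad(0\le j<m),\qquad w_0=-u+O(h). \tag{3.6}$$

Let $1\le j<m$ and $i=k+j$. Since $s_{i-1}=\pm\alpha_{i-1}r_{i-1}w_{j-1}$,

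$$Jw_{j-1}=\pm\frac{y_{i-1}}{\alpha_{i-1}r_{i-1}}+O(\psi),\qquad \frac{\|y_{i-1}\|}{\alpha_{i-1}r_{i-1}}\le LD. \tag{3.7}$$

Suppose that $y_{i-1}\neq0$ and put $\hat y=y_{i-1}/\|y_{i-1}\|$. Iteration $i$ is amplified, so (2.2) and (3.3) give $w_j=-u_i\pm P_i\hat y+O(h)$. Hence

$$\hat y=(u_i^T\hat y)u_i+P_i\hat y=-(u_i^T\hat y)w_0\pm(w_j-w_0)+O(h).$$

Substituting in (3.7),

$$Jw_{j-1}=b_jw_0+c_jw_j+O(\psi),\qquad |b_j|,|c_j|\le2LD. \tag{3.8}$$

If $y_{i-1}=0$, then (3.8) holds with $b_j=c_j=0$.

By (3.6), (3.8) and induction, for each $j<m$ the vector $J^ju$ is a combination of $w_0,\dots,w_j$ with bounded coefficients, up to an error $O(\psi)$. Multiplying by $u^TJ$ and using (3.6) gives $u^TJ^{j+1}u=O(\psi)$. □

We can now state the main result.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\{x_k\}$ be generated by Algorithm 2.1. Then either*

$$\lim_{k\to\infty}\|g_k\|=0, \tag{3.9}$$

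*or, for every $m$, each limit point $x^*$ of $\{x_k\}_{k\in K_m}$ satisfies (1.3). In the second case, if $K_m$ is infinite with bounded gaps, then (1.3) holds at every limit point of $\{x_k\}$.*

*In particular, if $K_n$ is infinite and $J$ is nonsingular on $\Omega$, then $\{x_k\}$ converges to a solution of (1.1).*

**Proof.** Suppose that $r_\infty>0$. By Lemma 3.1, $e_k\to0$, and by Lemma 3.2, $\{D_k\}$ is bounded. Then (3.5) gives $i_k\to\infty$ and $h_k\to0$. Lemma 3.4 shows that $\delta_m(x_k)\to0$ along $K_m$, which proves (1.3). If $K_m$ has bounded gaps, every limit point of $\{x_k\}$ is a limit point along $K_m$, because $s_k\to0$.

By the Cayley–Hamilton theorem, $(\det J)I$ is a linear combination of $J,\dots,J^n$. Hence (1.3) with $m=n$ gives $\det J(x^*)\,r_\infty^2=0$. So (3.9) holds if $K_n$ is infinite and $J$ is nonsingular on $\Omega$. In that case the solutions in $\Omega$ are isolated, hence finite in number. All limit points are solutions and $s_k\to0$, so the sequence converges. □

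The second theorem allows singular Jacobians.

**Theorem 3.2.** *Let Assumption 3.1 hold. Suppose that there are $\varsigma\in\{1,-1\}$ and an open set*

$$U\supset\{x\in\Omega:\ g(x)\ne0,\ \det J(x)=0\}$$

*such that $\varsigma J$ is positive semidefinite on $U$. Then (3.9) holds for Algorithm 2.1 under Condition D, and for Algorithm 2.2. If the solutions in $\Omega$ are isolated, then $\{x_k\}$ converges to one of them.*

*In particular, for these algorithms (3.9) holds if $g$ or $-g$ is monotone, and $\{x_k\}$ converges to the unique solution if the monotonicity is strict.*

**Proof.** Consider Algorithm 2.1 and suppose that $r_\infty>0$. As above, $\{D_k\}$ is bounded, $i_k\to\infty$, and $\alpha_k,\zeta_k,h_k\to0$. Put $G=\varsigma g$ and

$$Z=\{x\in\Omega:\ \|g(x)\|=r_\infty,\ \det J(x)=0\}.$$

This compact set contains all limit points along $K_n$, by the preceding proof. Choose $\varrho\in(0,1)$ such that all points within $2\varrho$ of $Z$ lie in $U$.

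We consider only the blocks of sign $\varsigma$ from Condition D. Call an index $k$ of such a block *regular* if $\operatorname{dist}(x_k,Z)\le\varrho$. Below, $C$ denotes constants independent of $k$ and of the block.

*(a) One regular iteration.* The map $G$ is monotone on the ball of radius $\varrho$ about $x_k$. So for all $\tau>0$ below a fixed threshold,

$$f(x_k-\tau G(x_k))\le f_k+C\tau^2,\qquad f(x_k+\tau G(x_k))\ge f_k .$$

Since $\varsigma d_k=-G(x_k)+\varsigma v_k$ and $f$ is Lipschitz on $\Gamma$,

$$f(x_k+\tau\varsigma d_k)\le f_k+C\tau(\tau+t_k),\qquad f(x_k-\tau\varsigma d_k)\ge f_k-C\tau t_k. \tag{3.10}$$

Let $k$ be large, and let $\tau_k$ be the absolute value of the last rejected forward trial. Then $\tau_k\le\alpha_k/\rho_{\min}$. By (2.4) and (3.10),

$$\epsilon_k\le F_k-f_k+\epsilon_k\le C\tau_k(\tau_k+t_k). \tag{3.11}$$

If the accepted trial is backward, then $\tau_k=(\rho_{\min}/\rho_{\max})^{i_k}\alpha_k=o(\alpha_k)$. In that case (2.4), (3.10) and (3.11) give

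$$\gamma_1r_k^2\alpha_k^2\le F_k-f_k+\epsilon_k+C\alpha_kt_k\le o(\alpha_k^2)+C\alpha_kt_k,$$

so $\alpha_k\le Ct_k$. If the accepted trial is forward, then $s_k+\alpha_kG(x_k)=\varsigma\alpha_kv_k$. In both cases,

$$\|s_k+\alpha_kG(x_k)\|\le Ct_k,\qquad \sqrt{\epsilon_k}\le C(\alpha_k+t_k). \tag{3.12}$$

*(b) A limiting trajectory.* By (3.4), $t_k\to0$ along the blocks. Also $\zeta_k\le C\alpha_{k-1}$. The second part of (3.4) then shows that, uniformly over intervals $[a,b)$ inside a block, as the block moves to infinity,

$$\sum_{a\le k<b}t_k=o(1)\Big(1+\sum_{a\le k<b}\alpha_k\Big). \tag{3.13}$$

Fix $T>\operatorname{diam}(\Omega)/r_\infty$. For each block, let $b\in K_n$ be the index following it. Let $a\le b$ be the smallest index such that $[a,b)$ consists of regular indices of this block and $\sum_{a\le k<b}\alpha_k\le T$.

By (3.12) and (3.13), $\sum_{a\le k<b}t_k\to0$ and $\sum_{a\le k<b}\sqrt{\epsilon_k}$ stays bounded. The weights tend to infinity, so eventually $a-1$ belongs to the block. By minimality of $a$, either $\operatorname{dist}(x_{a-1},Z)>\varrho$ or $\sum_{a-1\le k<b}\alpha_k>T$.

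Consider the polygon that passes through $x_k$ at time $\sum_{a\le i<k}\alpha_i$, for $a\le k\le b$. These polygons are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges to a curve $\xi:[0,T']\to\Omega$ with $T'\le T$. By (3.12), and because the mesh tends to zero,

$$\xi'=-G(\xi),\qquad \|\xi'\|=r_\infty,\qquad \operatorname{dist}(\xi,Z)\le\varrho.$$

The endpoint $x^*=\xi(T')$ is a limit point along $K_n$, so it lies in $Z$. Furthermore,

$$\operatorname{dist}(\xi(0),Z)\ge\varrho\quad\text{or}\quad T'=T. \tag{3.14}$$

In particular, $T'>0$.

*(c) The trajectory is straight.* The curve is $C^2$, with $\xi''=J(\xi)g(\xi)$. We first show that $\xi''(T')=0$. If $n=1$, then $J(x^*)=0$. If $n\ge2$, then at $x^*$ the equation $g^TJg=0$ and semidefiniteness give $J^Tg=-Jg$. Hence $0=g^TJ^2g=-\|Jg\|^2$.

For small $h>0$, local monotonicity of $G$ shows that $\|\xi(t+h)-\xi(t)\|^2$ is nonincreasing in $t$. Since the speed is constant,

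$$\begin{aligned}\|\xi(t+h)-\xi(t)\|^2&=h^2r_\infty^2-\frac12\int_t^{t+h}\!\!\int_t^{t+h}\|\xi'(p)-\xi'(q)\|^2\,dp\,dq\\&=h^2r_\infty^2-\frac{h^4}{12}\|\xi''(t)\|^2+o(h^4).\end{aligned}$$

So $\|\xi''\|$ is nondecreasing. It vanishes at $T'$, and therefore vanishes identically.

Thus $Jg=0$ along $\xi$, and $\xi$ lies in $Z$. By (3.14), $T'=T$. Then $\xi$ is a segment in $\Omega$ of length $Tr_\infty>\operatorname{diam}\Omega$, a contradiction. This proves (3.9) for Algorithm 2.1.

An infinite run of Algorithm 2.2 would satisfy Condition D while keeping $r_k>R/2$, which has just been excluded. So every run ends. Within a run, $r_k\le2R$ and $\gamma_2\|s_k\|^2\le4R^2$. Hence (3.9) holds and $s_k\to0$. For isolated solutions, convergence follows as in Theorem 3.1. □

We now count evaluations. In the rest of this section, constants $C$ depend only on $m$, $L$, an upper bound for $\|g_0\|$, the parameters of the algorithm, and any further quantities named. They have no other dependence on $n$, but they may grow rapidly with $m$.

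**Lemma 3.5.** *Under Assumption 3.1, the first $N$ iterations of a run of Algorithm 2.2 use at most $CN\log(N+1)$ evaluations. If $N\ge C$ and the run has not ended after $N$ iterations, then*

$$\min_{k<N}\delta_m(x_k)\le C\big(N^{-1/2}+\omega(CN^{-1/2})\big).$$

**Proof.** Before the run ends, $R/2<r_k\le2R$. Summing (3.2) with $M=1$ gives $\gamma_2\sum\|s_k\|^2\le4R^2$. Hence $\sum e_k^2\le16/\gamma_2$, and $D_k\le C$ by Lemma 3.2.

A trial point at distance $er_k\le1$ from $x_k$ has $f\le r_k^2(1+Le)^2$. It therefore satisfies (2.4) once $e\le C^{-1}(k+1)^{-3/2}$. Thus $i_k\le C\log(k+2)$, which proves the first claim.

The first $N$ iterations contain at least $\lfloor N/2^{m+2}\rfloor$ complete cycles whose number is divisible by $2^m$. Each has at least $m+1$ iterations and starts at some $k\in K_m$ with $k\ge1$. The corresponding windows $\{k-1,\dots,k+m-1\}$ are disjoint. So on one of them, every $e_i$ is at most $CN^{-1/2}$.

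For large $N$ this is less than $\sigma_{\min}$. By (3.5), each of the iterations $k,\dots,k+m-1$ then makes a reduction, and so $h_i=e_i/\rho_{\max}$ for them. Lemma 3.4 completes the proof. □

**Theorem 3.3.** *Let Assumption 3.1 hold, let $m\ge1$, and let $0<\varepsilon\le1/2$. Algorithm 2.2, which uses neither $m$ nor $\varepsilon$, has the following properties.*

*(i) If $J$ is $H$-Lipschitz on $\Gamma$, then within $C\varepsilon^{-2}\log(1/\varepsilon)$ evaluations it produces an iterate with*
$$|g_k^TJ_k^jg_k|\le\varepsilon\|g_k\|,\qquad j=1,\dots,m.$$
*Here $C$ also depends on $H$.*

*(ii) If $\delta_m\ge\delta>0$ at all points of $\Omega$ with $g\ne0$, then within $C\log(1/\varepsilon)$ evaluations it produces an iterate with $\|g_k\|\le\varepsilon\|g_0\|$. Here $C$ also depends on $\delta$ and $\omega$. If $J$ is nonsingular on $\Omega$, the hypothesis holds with $m=n$ and some $\delta>0$.*

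**Proof.** (i) The iterates of run $p=0,1,\dots$ have residual norm at most $2^{1-p}\|g_0\|$. By Lemma 3.5, within $N_p=\lceil C(1+4^{-p}\varepsilon^{-2})\rceil$ iterations this run either ends or produces an iterate with $r_k\delta_m(x_k)\le\varepsilon$. Since $\delta_m\le\max\{L,L^m\}$, the starting point of run $p$ has this property once $p\ge C\log(1/\varepsilon)$. Summing $CN_p\log(N_p+1)$ over the earlier runs gives the bound.

(ii) By Lemma 3.5, each run ends after a bounded number of evaluations, and $\lceil\log_2(1/\varepsilon)\rceil$ runs suffice. If $J$ is nonsingular on $\Omega$, then $\max_{1\le j\le n}|u^TJ(x)^ju|>0$ for $x\in\Omega$ and $\|u\|=1$, by the Cayley–Hamilton theorem. Compactness gives $\delta$. □

## 4. Lower bounds and examples

We first show that the hypothesis of Theorem 3.3(ii) characterizes dimension-independent solvability.

Call a set $\mathcal A$ of real square matrices, of any orders, an *invariant class* if it is closed under orthogonal similarity and under $A\mapsto\operatorname{diag}(A,A)$. A *derivative-free method* is any algorithm that accesses $g$ only through its values. It may be randomized, use unlimited storage, and be designed for $\mathcal A$.

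Reductions from general algorithms to Krylov methods are due to Nemirovsky [14] and, for randomized algorithms, to Chewi et al. [6]. The proof below uses that idea.

**Theorem 4.1.** *Let $\mathcal A$ be an invariant class with $\|A\|\le L$ and $\|A^{-1}\|\le L$ for all $A\in\mathcal A$, where $L\geq1$. The following are equivalent.*

*(a) There are a derivative-free method and an integer $T$ with this property: for every $g(x)=Ax+b$ with $A\in\mathcal A$ and $\|b\|=1$, with probability at least $1/2$ one of the first $T$ evaluations has $\|g\|\le1/2$.*

*(b) There are $m$ and $\delta>0$ such that $\max_{1\le j\le m}|u^TA^ju|\ge\delta$ for all $A\in\mathcal A$ and all unit vectors $u$.*

*(c) For all $H,R_0>0$ there is a constant $C$, independent of the dimension, with this property: if $J(x)\in\mathcal A$ for all $x$, $J$ is $H$-Lipschitz, $\|g_0\|\le R_0$ and $0<\varepsilon\le1/2$, then Algorithm 2.2 reaches $\|g_k\|\le\varepsilon\|g_0\|$ within $C\log(1/\varepsilon)$ evaluations.*

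**Proof.** By Hadamard's theorem [15], a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $R^n$. So the maps in (c) have bounded level sets, and (b) implies (c) by Theorem 3.3(ii). Taking $x_0=0$ and $\varepsilon=1/2$ shows that (c) implies (a).

Assume (a). Fix $A\in\mathcal A$ of order $n$ and a unit vector $u\in R^n$. Let $N\ge4nT$ be a power of two, and fix a unit vector $q\in R^N$. Identify $R^{nN}$ with the $n\times N$ matrices under the Frobenius norm. The operator $X\mapsto AX$ is $\operatorname{diag}(A,\dots,A)$, which belongs to $\mathcal A$.

Let $Q$ be a uniformly random orthogonal map of this space, and apply the method to

$$g(x)=Q^T\big(A(Qx)+uq^T\big).$$

For its $t$th evaluation point $x^{(t)}$, put $X_t=Qx^{(t)}$ and $R_t=AX_t+uq^T$. Let $V_t=\operatorname{span}\{X_i,R_i:i<t\}$.

Condition on the random choices of the method and on $x^{(i)},X_i,g(x^{(i)})$ for $i<t$. Then $x^{(t)}$ is determined, and $Q$ is uniform among the orthogonal maps sending $x^{(i)}$ to $X_i$ and $g(x^{(i)})$ to $R_i$ for $i<t$. Hence the component of $X_t$ in $V_t^\perp$ is uniform on a sphere of $V_t^\perp$. We may therefore realize the process with independent standard Gaussian matrices $W_1,\dots,W_T$ so that $X_t\in V_t+\operatorname{span}\{W_t\}$.

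Let $\Pi$ be the orthogonal projector of $R^N$ onto the orthogonal complement of all rows of $W_1,\dots,W_T$. Since $W_t\Pi=0$, induction gives

$$X_t\Pi=p_t(A)u\,q^T\Pi,\qquad R_t\Pi=\big(u+Ap_t(A)u\big)q^T\Pi,$$

for polynomials $p_t$ of degree at most $t-2$, with $p_1=0$.

The mean of $1-\|\Pi q\|^2$ is $nT/N\le1/4$. By Markov's inequality, $\|\Pi q\|\ge2/3$ with probability at least $11/20$. So for some outcome this bound holds and the method succeeds. Since $\|R_t\Pi\|\le\|R_t\|$, there are real numbers $c_1,\dots,c_T$ with

$$\|u+z\|\le\frac34,\qquad z=\sum_{j=1}^Tc_jA^ju .$$

It remains to control the coefficients. Put $\delta'=\max_{1\le j\le T}|u^TA^ju|$ and $B=\delta'\sum_j|c_j|$. Then $B\ge|u^Tz|\ge1/4$, so $\|z\|\le7/4\le7B$.

Let $z_i=\sum_{j=i}^Tc_jA^{j-i}u$. Then $z=Az_1$ and $z_i=c_iu+Az_{i+1}$, which give

$$\|z_1\|\le7LB,\qquad |c_i|\le\|z_i\|+B,\qquad \|z_{i+1}\|\le L(2\|z_i\|+B).$$

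By induction, $\|z_i\|\le(7L)^iB$. Hence $\sum_i|c_i|\le2T(7L)^TB$, that is, $\delta'\ge1/(2T(7L)^T)$. This proves (b) with $m=T$. □

**Remark.** Under the bounds of Theorem 4.1, condition (b) holds for the following classes. Algorithm 2.2 need not be told which one applies.

- *Symmetric matrices, definite or not.* Here $u^TA^2u\ge L^{-2}$.
- *Semidefinite matrices, including skew-symmetric ones.* With $S=(A+A^T)/2$, we have $\|Su\|^2\le L|u^TAu|$ and $u^TA^2u=2(Su)^TAu-\|Au\|^2$. So $|u^TAu|\ge1/(16L^3)$ or $|u^TA^2u|\ge1/(2L^2)$.
- *Diagonalizable matrices with uniformly conditioned eigenvector bases and eigenvalues in a fixed compact set that omits $0$ and has connected complement.* Runge's theorem gives one polynomial $p$ with $\|I-Ap(A)\|\le1/2$ for the whole class, so $|u^TAp(A)u|\ge1/2$.

Condition (b) fails for the class of orthogonal matrices, as cyclic shifts show. So nonsingularity alone gives no method a dimension-independent bound.

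Three examples explain the remaining features of Section 3.

**Example 4.1 (bounded $\lambda_k$ does not suffice).** Fix all parameters of Algorithm 2.1 and let every iteration be ordinary, as in [5]. Let $g(x)=\kappa Sx$, where $S$ is the rotation of $R^2$ through a right angle, and let $r_0=1$. This system is linear, nonsingular and monotone. We claim that $r_k\ge1/2$ for all $k$ if $\kappa>0$ is small.

Suppose that this holds for $k\le N$, and let $C$ denote constants independent of $N$ and $\kappa$. By (3.2), $\|s_k\|\le C$, and $\zeta_{k+1}\le2\kappa\|s_k\|$. For small $\kappa$, (3.4) and induction give $D_k\le2$ and $t_k\le C\kappa\|s_{k-1}\|$, with $s_{-1}=0$. Since $g_k^TSg_k=0$, we have $|g_k^Ty_k|\le\kappa\|s_k\|r_kt_k$. Therefore

$$V:=\sum_{k\le N}|f_{k+1}-f_k|\le C\kappa^2\sum_{k\le N}\|s_k\|^2 .$$

Summing (3.2) gives $\gamma_2\sum_{k\le N}\|s_k\|^2\le MV+\bar\epsilon$. For small $\kappa$ these two inequalities force $V\le3/4$. So $r_{N+1}\ge1/2$, which proves the claim.

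**Example 4.2 (Theorem 3.2 needs $\sum\sqrt{\epsilon_k}=\infty$).** Suppose that the sum is finite, and put $a=\sigma_{\max}+\sum_k\sqrt{\epsilon_k/\gamma_2}$. Take $n=1$ and $x_0=0$. Let $g$ be a nondecreasing $C^1$ function, unbounded above and below, that equals $1$ on $[-a,a]$. By induction, all trial points of Algorithm 2.1 lie in $[-a,a]$ and $|s_k|\le\sqrt{\epsilon_k/\gamma_2}$. Hence $g_k=1$ for all $k$.

**Example 4.3 ((1.3) cannot be replaced by $J^Tg=0$).** Let $g(a,b)=(1+a^2+b,\ b)^T$, whose level sets are bounded. A method that starts on the line $b=0$ and moves in the span of its residuals stays on that line. There $\|g\|\ge1$, and the second component of $J^Tg$ is $1+a^2\ge1$.
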